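\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\| #1 \|_2}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Memory-Sample Tradeoffs for Linear Regression by Round Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sharan, Sidford and Valiant that a streaming algorithm with $d^2/4$ bits of memory needs $\Omega(d\log\log\frac1\eps)$ Gaussian examples to solve $d$-dimensional linear regression to error $\eps$. The proof tracks a single number, the best success probability $p(m)$ achievable with $m$ examples. We show that $p(m+\lfloor d/5\rfloor)\le 2^{O(d)}\sqrt{p(m)}$, by a second moment calculation with two independent blocks of examples. Since $p(0)$ is $\eps^{\Omega(d)}$ for small $\eps$, the theorem follows by iteration. The only tools are H\"older's inequality, Gram--Schmidt orthogonalization, and the distribution of the coordinates of a random unit vector. The argument applies to any independent label noise, including none.
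\end{abstract}

\section{Introduction}

Why does a learner with limited memory need more data to reach high accuracy? For learning parities, \citet{raz2016} showed that subquadratic memory forces an exponential number of examples, as \citet{svw2016} had conjectured. \citet{ssv2019} carried this line of work over to the real numbers. In their setting, an algorithm reads examples $(a_i,b_i)$ one at a time, where $a_i\sim N(0,I_d)$ and $b_i=\langle a_i,x\rangle+\eta_i$. The unit vector $x$ is unknown, and the noise $\eta_i$ is uniform on $[-2^{-d/5},2^{-d/5}]$. They proved that with $d^2/4$ bits of memory, estimating $x$ to error $d^{-r}$ takes $\Omega(d\log r)$ examples for any $r\le O(d/\log d)$. Without the memory constraint, $d$ examples suffice at these accuracies.

Their proof follows the posterior distribution of $x$ through every memory state. More recently, \citet{openai-a} obtained the stronger bound $\Omega(d\log\frac1\eps)$ by controlling the set of successfully recovered vectors at every location and scale. We show that the theorem of Sharan, Sidford and Valiant needs neither kind of bookkeeping. It follows from a recursion for the success probability itself.

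\medskip
\noindent\textbf{Theorem~\ref{thm:main}.} \emph{Let $d\ge20$ and $0<\eps\le1$, let $x$ be a uniformly random unit vector, and let the noise be i.i.d.\ with any distribution. For every integer $T\ge0$, an algorithm with $s$ bits of memory and $T\lfloor d/5\rfloor$ examples estimates $x$ to $\ell_2$ error $\eps$ with probability at most
\[
2^{4d+4s/d}\cdot\eps^{d/2^{T+1}}.
\]
In particular, for large $d$ and $s\le d^2/4$, success with probability greater than $2^{-d}$ requires $\Omega(d\log r)$ examples when $\eps=d^{-r}$, and $\Omega(d\log\log\frac1\eps)$ examples whenever $\eps$ is below an absolute constant.}
\medskip

This contains the main theorem of \citet{ssv2019}, with the same memory budget and with no upper limit on $r$. The complete proof is in Sections~\ref{sec:notation}--\ref{sec:sphere}, and uses no result from the literature on memory-bounded learning.

\subsection{Further Directions}

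Our argument does not recover the $\Omega(d\log\frac1\eps)$ bound. It allows each block of examples to take a square root of the success probability, and this is the source of the second logarithm. It would be interesting to know whether a second moment calculation can give the stronger bound. We also do not know whether the method says anything about the conjecture of \citet{ssv2019} on ill-conditioned Gaussian examples.

\subsection{Related Work}

The proof of \citet{ssv2019} adapts the framework of \citet{raz2017}, which was extended by \citet{bogy2018} and \citet{grt2018}. It truncates the computation under three stopping rules, analyzes two potential functions for each vertex with a concentrated posterior, and proves a high moment bound for projections of arbitrary distributions of bounded $\ell_2$ norm. \citet{dks2019} proved quadratic memory lower bounds for other linear prediction tasks.

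The closest work to ours is a series of six manuscripts that prove the $\Omega(d\log\frac1\eps)$ bound for noiseless examples. \citet{openai-a} argues backward through blocks of $\Theta(d)$ examples, and maintains a bound on the mass of successfully recovered vectors in every ball. Each step bounds a moment of order $\Theta(d)$ of the projected density of an arbitrary measure obeying such ball bounds. This uses $\Theta(d)$ copies of $x$, coverings of tubes around affine subspaces, and a smoothing argument. The companion papers use domination by caps or Riesz potentials \citep{openai-d}, bounds on all high-dimensional subspheres, including an induction over learners in different dimensions \citep{openai-f}, and mutual information with auxiliary projections or localization \citep{openai-b,openai-c,openai-e}.

Several of our ingredients come from these papers. From \citet{openai-a} we take the backward induction over blocks with the prior held fixed, the use of the volume of the ellipsoid of possible labels, and the use of H\"older's inequality to pay only $N^{O(1/d)}$ for a choice among $N$ states. Bounding a product of inverse Gram--Schmidt distances one factor at a time appears in \citet[Section~7]{ssv2019} and again in \citet{openai-a}.

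To our knowledge, two steps are new to this problem. The first is the square root recursion, which replaces an invariant over all posteriors, balls or subspheres by one number. The second is to take two copies of the \emph{examples} instead of $\Theta(d)$ copies of $x$. As a result, the only distribution we ever project is the uniform one, whose projections are explicit, and no truncation, covering or smoothing is needed.

Both steps have classical relatives. The first is in the spirit of round elimination in communication complexity \citep{mnsw1998}. The second is the $TT^*$ method of harmonic analysis, and the estimate it gives is akin to the $L^p$ bounds for $k$-plane transforms of \citet{christ1984} and \citet{drury1984}.

\section{Setup and Proof Overview}

We first recall the model of \citet{ssv2019}, and then outline the argument.

\subsection*{Branching Programs for Learning}

A \emph{branching program} of length $m$ and width $w$ has layers $0,\dots,m$, each containing at most $w$ vertices, and a start vertex in layer $0$. A vertex is either a \emph{leaf}, labeled by an output $\tilde x\in\R^d$, or carries a Borel function that maps the next example to a vertex of the next layer. Leaves may occur in any layer, and layer $m$ contains only leaves. An algorithm with $s$ bits of memory corresponds to width $2^s$.

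\subsection*{Setup}

The vector $x$ is uniform on the unit sphere of $\R^d$. The $i$th example is $(a_i,\langle a_i,x\rangle+\eta_i)$, where $a_i\sim N(0,I_d)$ and $\eta_i$ is drawn from an arbitrary fixed distribution on $\R$. All of $x,a_1,\eta_1,a_2,\eta_2,\dots$ are independent. The program \emph{succeeds} if its output satisfies $\norm{\tilde x-x}\le\eps$.

An upper bound on the success probability extends to randomized algorithms by fixing their coins. Since it holds on average over $x$, it also holds for some fixed $x$.

\subsection*{Proof Overview}

Cut the program after its first $\lfloor d/5\rfloor$ examples. Let $f_v(x)$ be the probability of arriving at the vertex $v$, and let $h_v(x)$ be the probability of succeeding from there. The success probability is $\sum_v\E[f_vh_v]$. Each $h_v$ describes a shorter program, so by induction it has small mean, and therefore small $\ell_2$ norm. By Cauchy--Schwarz, it remains to show that $\sum_v\norm{f_v}\le2^{O(d)}$.

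Now $\norm{f_v}^2$ is the probability that two independent blocks, labeled by the same $x$, both lead to $v$. Together they contain fewer than $d/2$ equations, so their labels are not far from independent. The joint density of the labels is large only when the directions of the examples span a parallelepiped of small volume. The inverse of this volume has $L^q$ norm $2^{O(d)}$ for some $q\ge d/2$. H\"older's inequality then charges only $w^{1/q}$ for the width, which is $2^{O(d)}$ when the memory is $O(d^2)$.

\section{Notation}\label{sec:notation}

Logarithms are to base 2. Throughout, $d\ge20$ and
\[
k=\lfloor d/5\rfloor,\qquad q=d-2k-2,\qquad\text{so that}\qquad 2k\le d/2\le q.
\]
For a function $f$ on the unit sphere, $\norm{f}=(\E_x[f(x)^2])^{1/2}$ with $x$ uniform. We scale Lebesgue measure on $\R^k$ so that \emph{the unit ball has measure 1}, and give $\R^{2k}=\R^k\times\R^k$ the product measure. All densities and integrals on these spaces use this scaling.

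If a matrix $Z$ has linearly independent rows $z_1,\dots,z_n$, Gram--Schmidt orthogonalization gives $Z=LQ$, where $Q$ has orthonormal rows and $L$ is an $n\times n$ triangular matrix with determinant
\begin{equation}\label{eq:gs}
\Delta(Z)=\prod_{i=1}^n\dist\big(z_i,\spn(z_1,\dots,z_{i-1})\big).
\end{equation}
When the rows are unit vectors, $\Delta(Z)\le1$.

\section{Proof of Theorem~\ref{thm:main}}

Fix $w\ge1$ and $0<\eps\le1$. Let $p(m)$ be the supremum of the success probability over all branching programs of width at most $w$ and length at most $m$. The theorem follows from the next two lemmas, proved in Sections~\ref{sec:elim} and~\ref{sec:sphere} respectively.

\begin{lem}\label{lem:elim}
For every $m\ge0$, we have $p(m+k)\le K\sqrt{p(m)}$, where $K=4^dw^{2/d}$.
\end{lem}

\begin{lem}\label{lem:base}
$p(0)\le2^d\eps^{d/2}$.
\end{lem}

\begin{thm}\label{thm:main}
For every integer $T\ge0$,
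\[
p(Tk)\le16^d\,w^{4/d}\,\eps^{d/2^{T+1}}.
\]
In particular, a branching program of width at most $2^{d^2/4}$ succeeds with probability at most $2^{-d}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\eps=d^{-r}$ with $r\ge1$ and $d\ge2^{24}$, and the length is at most $\frac d6\log r$;
\item[(b)] $\eps\le2^{-32}$, and the length is at most $\lfloor d/5\rfloor(\log\log\frac1\eps-5)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\alpha_T=p(Tk)/K^2$. Lemma~\ref{lem:elim} says that $\alpha_{T+1}\le\sqrt{\alpha_T}$, and Lemma~\ref{lem:base} gives $\alpha_0\le\eps^{d/2}$. Hence $\alpha_T\le\eps^{d/2^{T+1}}$, which is the first claim.

For $w=2^{d^2/4}$ the bound is $(32\,\eps^{1/2^{T+1}})^d$, which is at most $2^{-d}$ as long as $6\cdot2^{T+1}\le\log\frac1\eps$. In case (a), take $T=\lceil\log r\rceil$. Then $6\cdot2^{T+1}\le24r\le r\log d$, and $Tk\ge\frac d6\log r$. In case (b), take $T=\lceil\log\log\frac1\eps\rceil-5$. Then $2^{T+1}\le\frac18\log\frac1\eps$.
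\end{proof}

Theorem~1 of \citet{ssv2019} asserts success probability at most $1/d$ for length at most $cd\log r$, where $c>0$ is an absolute constant and $r\le O(d/\log d)$. It is case (a) with their choice of noise.\footnote{Their formulation absorbs the dimensions $2\le d<2^{24}$ into $c$. For these $d$, the quantity $d\log r$ is bounded in their range of $r$, so a small enough $c$ forces length $0$. A fixed output is $(1/d)$-accurate only within a cap of angular radius $\arcsin(1/d)<\pi/d$. Such a cap has probability at most $1/d$, because $d$ disjoint copies of it fit along a great circle.}

\section{Eliminating a Block of Examples}\label{sec:elim}

In this section we deduce Lemma~\ref{lem:elim} from the following bound, which is proved in Section~\ref{sec:block}. It limits how much a short summary of one block can reveal about $x$.\footnote{Twice the logarithm of the sum in Lemma~\ref{lem:block} is the order-2 information of \citet{sibson1969} between $x$ and $M$. We do not use this interpretation.}

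\begin{lem}\label{lem:block}
Let $M$ be a Borel function of $k$ examples with values in a finite set $V$, and let $f_v(x)=\Pr[M=v\mid x]$. Then
\[
\sum_{v\in V}\norm{f_v}\le2^d\,|V|^{2/d}.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Take a program of width at most $w$ and length at most $m+k$. Run it until it reaches layer $k$ or a leaf, and let $M$ be the vertex reached. Then $M$ is a function of the first $k$ examples and takes at most $(k+1)w$ values.

For each such value $v$, let $h_v(x)$ be the probability, given $x$, that the program succeeds when started at $v$ on fresh examples. Starting at $v$ defines a program of width at most $w$ and length at most $m$. As $0\le h_v\le1$, it follows that $\norm{h_v}^2\le\E_x[h_v(x)]\le p(m)$.

Given $x$, the first $k$ examples are independent of the later ones. By Cauchy--Schwarz and Lemma~\ref{lem:block}, the success probability is therefore
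\[
\sum_v\E_x[f_v(x)h_v(x)]\le\sqrt{p(m)}\sum_v\norm{f_v}\le2^d\big((k+1)w\big)^{2/d}\sqrt{p(m)}\le K\sqrt{p(m)}.\qedhere
\]
\end{proof}

\section{Bounding the Information in One Block}\label{sec:block}

We need two facts about the uniform distribution on the sphere. Both are proved in Section~\ref{sec:sphere}.

\begin{lem}\label{lem:sphere}
Let $x$ be uniform on the unit sphere of $\R^d$.
\begin{enumerate}
\item[(i)] For every $2k\times d$ matrix $Z$ of rank $2k$, the vector $Zx$ has density at most $2^d/\Delta(Z)$.
\item[(ii)] For every linear subspace $F$ of dimension at most $2k$, we have $\E_x[\dist(x,F)^{-q}]\le2^d$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $U$ be the $k\times d$ matrix with rows $a_i/\norm{a_i}$. These rows are independent uniform unit vectors. The examples are determined by $U$ and $Ux$, together with the lengths $\norm{a_i}$ and the noise terms $\eta_i$. The lengths and noise terms are independent of $(U,x)$. Averaging the indicator of $M=v$ over them gives functions $g_v(U,y)\ge0$, defined for all $y\in\R^k$, such that
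\[
\sum_vg_v(U,y)=1\qquad\text{and}\qquad f_v(x)=\E_U[g_v(U,Ux)].
\]
The vector $Ux$ lies in the ellipsoid $\cE(U)=\{Uz:\norm{z}\le1\}$. Writing $U=LQ$ shows that $\cE(U)$ is the image under $L$ of the unit ball of $\R^k$, so it has measure $\Delta(U)\le1$. Hence the weights
\[
\lambda_v(U)=\int_{\cE(U)}g_v(U,y)\,dy\qquad\text{satisfy}\qquad\sum_v\lambda_v(U)\le1.
\]

Let $U'$ be an independent copy of $U$, and stack the two into a $2k\times d$ matrix $Z$, which almost surely has rank $2k$. The vector $Zx=(Ux,U'x)$ lies in $\cE(U)\times\cE(U')$, so Lemma~\ref{lem:sphere}(i) gives
\begin{equation}\label{eq:two}
\norm{f_v}^2=\E_{U,U'}\E_x\big[g_v(U,Ux)\,g_v(U',U'x)\big]\le2^d\,\E_{U,U'}\left[\frac{\lambda_v(U)\lambda_v(U')}{\Delta(Z)}\right].
\end{equation}
To control the denominator, expand it by \eqref{eq:gs} and integrate out the rows of $Z$ from last to first, applying Lemma~\ref{lem:sphere}(ii) to each. This yields
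\[
\E[\Delta(Z)^{-q}]\le(2^d)^{2k}\le2^{dq}.
\]
Now apply H\"older's inequality to \eqref{eq:two}, with exponents $q$ and $q/(q-1)$. Since $\lambda_v^{q/(q-1)}\le\lambda_v$ and $U,U'$ are independent,
\[
\norm{f_v}^2\le2^d\,\big(\E[\Delta(Z)^{-q}]\big)^{1/q}\big(\E[\lambda_v(U)\lambda_v(U')]\big)^{1-1/q}\le4^d\,(\E\lambda_v)^{2(1-1/q)}.
\]
Take square roots and sum over $v$. As $t\mapsto t^{1-1/q}$ is concave and increasing, and $\sum_v\E\lambda_v\le1$,
\[
\sum_v\norm{f_v}\le2^d\sum_v(\E\lambda_v)^{1-1/q}\le2^d\,|V|^{1/q}\le2^d\,|V|^{2/d}.\qedhere
\]
\end{proof}

\section{Projections of the Uniform Distribution}\label{sec:sphere}

The two remaining lemmas come from one classical formula.

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
Let $Q$ be a $2k\times d$ matrix with orthonormal rows. The distribution of $Qx$ is rotation invariant, and writing $x$ as a normalized Gaussian vector shows that $\norm{Qx}^2\sim\mathrm{Beta}(k,d/2-k)$. By polar coordinates, $Qx$ has density
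\[
\kappa\,(1-\norm{y}^2)^{q/2}\quad\text{on the unit ball of }\R^{2k},
\]
where $\kappa$ is a normalizing constant. The product of two copies of $\{y\in\R^k:\norm{y}\le1/2\}$ has measure $2^{-2k}$, and on it the density is at least $\kappa\,2^{-q/2}$. Therefore $\kappa\le2^{2k+q/2}\le2^d$.

For (i), write $Z=LQ$. The density of $Qx$ is at most $\kappa$, and applying $L$ divides it by $\det L=\Delta(Z)$.

For (ii), enlarging $F$ only decreases the distance, so we may assume that $F$ is the row space of $Q$. Then $\dist(x,F)^{-q}=(1-\norm{Qx}^2)^{-q/2}$, which cancels the nonconstant factor of the density. The expectation is thus $\kappa$ times the measure of the unit ball of $\R^{2k}$. That measure is at most 1, since the ball lies in the product of two unit balls of $\R^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
A program of length 0 outputs a fixed vector $\tilde x$. It succeeds only if $\dist(x,\spn(\tilde x))\le\eps$. By Lemma~\ref{lem:sphere}(ii) and Markov's inequality, this has probability at most $2^d\eps^q\le2^d\eps^{d/2}$.
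\end{proof}

\end{document}
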